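# A Short Proof of the Competitive Ratio of Inventory Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Golrezaei, Nazerzadeh, and Rusmevichientong (2014) bounded the competitive ratio of Inventory-Balancing algorithms, measured against a linear programming benchmark, in terms of an increasing concave penalty function and the smallest initial inventory $c_{\min}$. We prove their bound in a few lines, with the same constant and without assuming differentiability. The idea is to shift the penalty function by $1/c_{\min}$. The integral of the shifted function accounts for the sales of every product, whatever its inventory, and it is exactly the expression that appears in the bound. When customer types are i.i.d., the same integral gives ratios of $0.72-1/c_{\min}$ for the linear penalty and $0.75-1/c_{\min}$ for the exponential penalty, on every horizon. The earlier, asymptotic proof of these two constants required solving a linear program numerically.

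## 1 Introduction

An online retailer that chooses what to show each visitor must weigh a sale today against the needs of later visitors. Golrezaei, Nazerzadeh, and Rusmevichientong (2014), hereafter GNR, proposed a simple rule: discount each product's revenue by a function $\Psi$ of its remaining inventory, and show the assortment with the highest expected discounted revenue. Their main theorem (Theorem 1) bounds the competitive ratio of this rule for every increasing, concave, twice-differentiable $\Psi$ and all initial inventories.

Their proof has five stages. It constructs a random dual solution, computes its expected value, and passes to a minimum of ratios indexed by the initial inventory $c_i$ and the final inventory. It then bounds a sum by an integral. Finally, it replaces $c_i$ by $c_{\min}$, using a calculus lemma with two monotonicity claims and a case analysis. This raises a question: can the final constant be reached directly?

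We show that it can. **With $h=1/c_{\min}$, the single function $H(x)=\int_x^1\Psi(y+h)\,dy$ serves as a potential for all products at once.** This has two consequences.

**Arbitrary arrivals:** the main theorem follows from three elementary observations and one chain of inequalities; see Section 5.1. We never form a ratio that depends on $c_i$, so the stages that create and then remove this dependence disappear. No dual program or derivative is needed, and the theorem holds for every nondecreasing concave penalty with $\Psi(0)=0$ and $\Psi(1)=1$. For completeness, we also prove that the exponential penalty is optimal as $c_{\min}\to\infty$ when the number of products is unrestricted.

**I.I.D. arrivals:** weighting the periods by a cosine turns the same observations into a proof of GNR's Theorem 3, which gives limiting ratios of $0.72$ and $0.75$ for the linear and exponential penalties. Our version holds on every horizon, with an additive loss of $1/c_{\min}$. It needs neither concentration bounds nor a factor-revealing linear program. The proof of the main theorem does not depend on this part.

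### 1.1 Literature Review

Inventory Balancing descends from the algorithms of Kalyanasundaram and Pruhs (2000) for $b$-matching and Mehta et al. (2007) for Adwords. Buchbinder et al. (2007) gave the primal-dual analysis that most later work follows. Our argument is closest to GNR's own. In particular, splitting a unit of revenue into the parts $\Psi$ and $1-\Psi$ is their weak duality step, carried out in the primal. Eden et al. (2021) analyze online matching with such a split and no dual program. Goyal and Udwani (2019) develop certificates that bypass the linear program, and Niazadeh and Udwani (2026) survey both approaches.

Among analyses for finite inventories, Cheung et al. (2018), building on Ma and Simchi-Levi (2019), give a short primal-dual proof for the exponential penalty alone. They allow sold-out products to be chosen at zero reward, as we do. Feng et al. (2025) treat general differentiable concave penalties in a richer model with inventory shocks, using a randomized primal-dual argument.

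The *unshifted* integral of the penalty is a familiar potential. Mirrokni et al. (2012) use it for random arrivals, as do GNR, in both cases inside a factor-revealing linear program. To our knowledge, the use of the shifted potential to prove the general bound is new, as is the cosine weighting. The hard instance in Section 3.1 and its symmetry argument are not new. They come from Mehta et al. (2007) and go back to Karp et al. (1990).

**Organization:** Section 2 sets up the model. Sections 3 and 4 state the results for arbitrary and i.i.d. arrivals. Section 5 contains the proofs, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

There are $n$ products. Product $i$ earns $r_i>0$ per unit and starts with an integer inventory $c_i\ge1$. We write $c_{\min}=\min_i c_i$ and $h=1/c_{\min}$.

In each period $t=1,\dots,T$, the firm sees the type $z_t$ of a customer and offers an assortment $S$ from a family $\mathcal S$ that contains the empty set. Given the past, the customer chooses product $i$ with probability $\phi_i^{z_t}(S)$, which is zero for $i\notin S$. She may choose several products, one unit of each. A chosen product is sold if it is in stock.

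For a fixed sequence of types, let $\mathsf{Rev}$ denote the expected revenue of an algorithm. The benchmark $\mathsf{Primal}$ is the value of the linear program

$$
\max\ \sum_{t=1}^T\sum_{i=1}^n r_i\,p_i^t
\qquad\text{subject to}\qquad
p_i^t=\sum_{S\in\mathcal S}y^t(S)\,\phi_i^{z_t}(S),\qquad \sum_{t=1}^T p_i^t\le c_i ,
$$

where each $y^t$ is a probability distribution on $\mathcal S$.

**Definition 1 (Competitive Ratio).** An algorithm is *$\alpha$-competitive* if $\mathsf{Rev}\ge\alpha\cdot\mathsf{Primal}$ for every $T$ and every sequence of types.

## 3 Inventory-Balancing Algorithms

A *penalty function* is a nondecreasing map $\Psi:[0,1]\to[0,1]$ with $\Psi(0)=0$ and $\Psi(1)=1$. Let $x_i^t$ be the fraction of product $i$'s inventory left after period $t$, so that $x_i^0=1$. Let $\psi_i^t=\Psi(x_i^{t-1})$ be its discount factor in period $t$.

> **Inventory-Balancing.** In period $t$, offer an assortment $S^t\in\mathcal S$ that maximizes $\sum_i r_i\,\psi_i^t\,\phi_i^{z_t}(S)$.

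Ties may be broken arbitrarily. GNR assume *substitutability*: removing a product never lowers the choice probability of another. If this holds and $\mathcal S$ is closed under taking subsets, deleting a sold-out product cannot lower the objective, so a maximizer of smallest size shows only products in stock. Our proofs need neither condition.

**Theorem 1 (Competitive Ratio).** *For every concave penalty function $\Psi$, Inventory-Balancing is $\alpha$-competitive, where*

$$
\alpha=\inf_{0\le x\le 1-h}\ \frac{1-x}{h+1-\Psi(x)+\int_{x+h}^1\Psi(y)\,dy}.
$$

This is the constant in GNR's Theorem 1. The proof is in Section 5.1. The shift in that proof has a simple meaning. The algorithm values a unit at the inventory level *before* its sale, and for every product this level exceeds the level after the sale by at most $h$.

### 3.1 The Tight Upper Bound on the Competitive Ratio

**Lemma 1 (Upper Bound).** *For all positive integers $n$ and $c$, there is an instance with $n$ products, all inventories equal to $c$, and substitutable choices, in which every online algorithm, deterministic or randomized, has $\mathsf{Rev}\le\rho_n\cdot\mathsf{Primal}$ on some sequence of types. Here $\mathsf{Primal}=nc$ and*

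$$
\rho_n=\frac1n\sum_{j=1}^n\min\Big\{1,\ \sum_{\ell=j}^n\frac1\ell\Big\}\ \le\ 1-\frac1e+\frac1n .
$$

**Theorem 2 (Optimality of the Exponential Penalty).** *With $\Psi(x)=\frac{e}{e-1}(1-e^{-x})$, Inventory-Balancing is $\frac{1-1/e}{1+h}$-competitive. For no value of $c_{\min}$ does any online algorithm have a ratio above $1-1/e$ on all instances with that value. Hence the worst-case ratio of the exponential penalty tends to the optimal value $1-1/e$ as $c_{\min}\to\infty$.*

Both statements are proved in Section 5.2.

## 4 Stochastic I.I.D. Arrivals

Now let $z_1,\dots,z_T$ be drawn independently from a common distribution. The benchmark $\textsf{Primal-S}$ is the optimal value of

$$
\max\ \sum_i r_i\,d_i
\qquad\text{subject to}\qquad
d_i=T\cdot\mathbb E_z\Big[\sum_{S\in\mathcal S}y^z(S)\,\phi_i^z(S)\Big]\le c_i ,
$$

where each $y^z$ is a probability distribution on $\mathcal S$.

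**Theorem 3 (I.I.D. Arrivals).** *Suppose that the types are i.i.d. For every $T$ and all inventories, Inventory-Balancing satisfies*

$$
\mathbb E[\mathsf{Rev}]\ge(0.72-h)\cdot\textsf{Primal-S}\quad\text{for }\Psi(x)=x,
$$

$$
\mathbb E[\mathsf{Rev}]\ge(0.75-h)\cdot\textsf{Primal-S}\quad\text{for }\Psi(x)=\tfrac{e}{e-1}(1-e^{-x}).
$$

Letting $c_{\min}\to\infty$ recovers GNR's Theorem 3, without their requirement that $T$ be proportional to $c_{\min}$. The proof is in Section 5.3.

## 5 Analysis

Let $Q_i^t\in\{0,1\}$ be the number of units of product $i$ sold in period $t$, and let $X_i=x_i^T$. Extend $\Psi$ by setting $\Psi(y)=1$ for $y>1$, and define

$$
H(x)=\int_x^1\Psi(y+h)\,dy,\qquad 0\le x\le 1 .
$$

### 5.1 Proof of Theorem 1

Fix the sequence of types and a feasible solution $(p_i^t)$ of the benchmark.

*One customer.* The offered assortment does at least as well as any mixture of assortments, and sold-out products have $\psi_i^t=0$. Therefore

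$$
\mathbb E\Big[\sum_i r_i\psi_i^tQ_i^t\ \Big|\ \text{past}\Big]=\sum_i r_i\psi_i^t\phi_i^{z_t}(S^t)\ \ge\ \sum_i r_i\psi_i^t\,p_i^t. \tag{1}
$$

*One sale.* A sale lowers $x_i$ by $1/c_i\le h$, so $\Psi(y+h)\ge\psi_i^t$ for all $y\in[x_i^t,x_i^{t-1}]$. Integrating over this interval gives

$$
\psi_i^tQ_i^t\ \le\ c_i\big[H(x_i^t)-H(x_i^{t-1})\big]. \tag{2}
$$

*The constant.* For $x\le1-h$ we have $H(x)=h+\int_{x+h}^1\Psi$, so the definition of $\alpha$ says that

$$
\alpha\,\big[1-\Psi(x)+H(x)\big]\ \le\ 1-x. \tag{3}
$$

This extends to $[1-h,1]$: there $H(x)=1-x$, so the left side is convex, and (3) holds at both endpoints.

Combining the three observations,

$$
\begin{aligned}
\sum_{i,t}r_i\,p_i^t
&\le\ \mathbb E\sum_i r_i\sum_t\big[(1-\psi_i^t)\,p_i^t+\psi_i^tQ_i^t\big]\\
&\le\ \mathbb E\sum_i r_ic_i\big[1-\Psi(X_i)+H(X_i)\big]\\
&\le\ \frac1\alpha\,\mathbb E\sum_i r_ic_i(1-X_i)\ =\ \frac{\mathsf{Rev}}{\alpha}.
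\end{aligned}
$$

The first line is (1). The second uses $\psi_i^t\ge\Psi(X_i)$ and $\sum_tp_i^t\le c_i$, and telescopes (2) from $H(1)=0$. The third is (3). $\square$

### 5.2 Proof of Theorem 2

Put $K=e/(e-1)$. The exponential penalty satisfies $\Psi+\Psi'=K$ on $[0,1]$, and integrating gives

$$
1-\Psi(x)+\int_x^1\Psi(y)\,dy=K(1-x). \tag{4}
$$

Since $\Psi(y+h)\le\Psi(y)+Kh$, it follows that $1-\Psi(x)+H(x)\le K(1+h)(1-x)$. Thus $\alpha\ge\frac{1-1/e}{1+h}$, and Theorem 1 gives the first claim. The second claim is Lemma 1 with $n\to\infty$. $\square$

#### 5.2.1 Proof of Lemma 1

Let all revenues be $1$ and all assortments feasible. Draw a uniformly random permutation $\pi$ of the products, and put $\Theta_\ell=\{\pi(1),\dots,\pi(\ell)\}$. Customers arrive in phases $\ell=n,n-1,\dots,1$. Phase $\ell$ has $c$ customers of type $\Theta_\ell$. When offered $S$, such a customer chooses uniformly from $S\cap\Theta_\ell$, or chooses nothing if this set is empty. These choices are substitutable. Offering $\{\pi(\ell)\}$ throughout phase $\ell$ sells every unit, so $\mathsf{Primal}=nc$.

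Condition on everything observed through phase $\ell$. For $j\le\ell$, the product $\pi(j)$ is still uniform on $\Theta_\ell$. At most $c$ units are sold in the phase, so the expected sales of $\pi(j)$ in it are at most $c/\ell$. For $j>\ell$ they are zero. Hence the expected total sales of $\pi(j)$ are at most $c\min\{1,\sum_{\ell=j}^n1/\ell\}$. The expected revenue is therefore at most $\rho_n nc$ on average over $\pi$, and so for some fixed $\pi$.

Finally, $\sum_{\ell=j}^n1/\ell\le\ln\frac{n}{j-1}$ for $j\ge2$, which gives

$$
\rho_n\le\frac1n+\int_0^1\min\{1,\ln(1/u)\}\,du=\frac1n+1-\frac1e.\qquad\square
$$

### 5.3 Proof of Theorem 3

Fix a feasible solution $(y^z,d_i)$ of the benchmark. Apply (1) with the mixture $y^{z_t}$. Averaging over $z_t$, which is independent of the past, gives

$$
\mathbb E\sum_i r_i\psi_i^t\big(Q_i^t-d_i/T\big)\ge0\qquad\text{for every }t. \tag{5}
$$

**Weighting the periods.** For $\theta\in(0,\pi/2]$, define

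$$
b_t=\frac{\sin(\theta(1-t/T))}{\theta},\qquad a_t=T(b_{t-1}-b_t).
$$

Then $\sum_{s>t}a_s/T=b_t$. The mean value theorem gives $0\le a_t\le\cos(\theta(1-t/T))$, so $a_t^2+\theta^2b_t^2\le1$.

Multiply (5) by $a_t$, sum over $t$, and subtract the result from the revenue $\mathbb E\sum_{i,t}r_iQ_i^t$. Since $a_t\psi_i^t\le1$ and $d_i\le c_i$, we obtain

$$
\mathbb E[\mathsf{Rev}]\ge\mathbb E\sum_i r_id_iL_i,
\qquad\text{where}\quad
L_i=\sum_t\Big[(1-a_t\psi_i^t)\frac{Q_i^t}{c_i}+\frac{a_t\psi_i^t}{T}\Big]. \tag{6}
$$

**Bounding $L_i$ on every sample path.** Drop the index $i$. If $X=1$, then $L=b_0$. Otherwise, let $\lambda_t=H(x^t)/H(X)$, which increases from $0$ to $1$. The function $1-\Psi$ is convex, $H$ is concave, and both vanish at $1$. Hence

$$
1-\Psi(x^t)\ \le\ (1-\Psi(X))\,\frac{1-x^t}{1-X}\ \le\ (1-\Psi(X))\,\lambda_t .
$$

Also, (2) reads $\psi^tQ^t/c\le H(X)(\lambda_t-\lambda_{t-1})$. Substitute both bounds into $L$, and use the identity $\sum_t a_t\lambda_{t-1}/T=\sum_t b_t(\lambda_t-\lambda_{t-1})$. This gives

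$$
\begin{aligned}
L&\ge b_0+1-X-\sum_t(\lambda_t-\lambda_{t-1})\big[a_tH(X)+b_t(1-\Psi(X))\big]\\
&\ge b_0+1-X-\sqrt{H(X)^2+(1-\Psi(X))^2/\theta^2},
\end{aligned}
$$

where the last step is the Cauchy–Schwarz inequality.

Write $J(u)=\int_{1-u}^1\Psi$. Then $H(X)\le J(1-X)+h$, so in all cases

$$
L\ge\frac{\sin\theta}{\theta}-D-h,
\qquad\text{where}\quad
D=\max_{0\le u\le1}\Big\{\sqrt{J(u)^2+\big(1-\Psi(1-u)\big)^2/\theta^2}-u\Big\}\ge 0 .
$$

By (6), it remains to choose $\theta$ and bound $D$.

**Linear penalty.** Take $\theta=1.1$, so that $\sin\theta/\theta>0.81$. Here $J(u)=u-u^2/2$ and $1-\Psi(1-u)=u$. For $u\in[0,1]$,

$$
\begin{aligned}
4\Big[(u+0.09)^2-J(u)^2-\frac{u^2}{1.21}\Big]
&=-u^4+4u^3-\tfrac{400}{121}u^2+0.72u+0.0324\\
&\ge\big(u-\tfrac8{15}\big)^2\big(0.1075+\tfrac{44}{15}u-u^2\big)\ \ge\ 0 .
\end{aligned}
$$

The first inequality holds coefficient by coefficient, because $400/121<3.3058$ and the product expands to

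$$
-u^4+4u^3-(3.30583\ldots)u^2+(0.71970\ldots)u+0.03057\ldots
$$

Thus $D\le0.09$ and $L\ge0.72-h$.

**Exponential penalty.** Take $\theta=1.2$, so that $\sin\theta/\theta>0.776$. Here $J(u)=(eu-e^u+1)/(e-1)$, and (4) gives $1-\Psi(1-u)=Ku-J(u)$. So $D$ is the maximum, over the graph $v=J(u)$, of the convex function

$$
F(u,v)=\sqrt{v^2+(Ku-v)^2/1.44}-u .
$$

Since $J$ is concave, its graph lies in the quadrilateral formed by its chord over $[0,1]$ and its tangents at $u=0$, $0.4$, and $1$. It suffices to evaluate $F$ at the four vertices. To four decimal places, the values are as follows.

| Vertex | $(0,0)$ | $(0.2133,\,0.2133)$ | $(0.7298,\,0.5820)$ | $(1,\,0.5820)$ |
|---|---|---|---|---|
| $F$ | $0$ | $0.0238$ | $0.0228$ | $0.0164$ |

Thus $D<0.025$ and $L\ge0.75-h$. $\square$

## 6 Conclusion and Future Work

The constant in GNR's main theorem compares the fraction sold, $1-x$, with $1-\Psi(x)+H(x)$. Once it is written this way, the theorem follows by adding up one inequality per customer and one per sale.

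Our treatment of stochastic arrivals uses independence in (5), so it does not cover the random-order model of GNR's Proposition 3. Extending the weighting argument to that model is a natural next step. We chose the cosine weights for convenience, and other weights may improve the constants in Theorem 3.
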